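\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\E{{\mathbf E}}
\def\PP{{\mathbf P}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\hP{\widehat P_n}
\def\eps{\varepsilon}
\def\le{\leqslant}
\def\ge{\geqslant}

\begin{document}
\title[Bootstrap in the whole moderate deviation zone]
{A finite-sample inequality for bootstrap empirical measures and validity of the
bootstrap in the whole moderate deviation zone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Moderate deviation principles (MDP) for empirical measures \cite{arc,led,wu} and for
their differentiable functionals \cite{gz} deal with probabilities $\alpha_n$ such that
\begin{equation}\label{zone}
s_n=\log(1/\alpha_n)\to\infty,\qquad s_n/n\to0 .
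\end{equation}
They require conditions on the tails, which become stronger as $\alpha_n$ decreases.
With small significance levels in mind, Ermakov \cite{erm} proved two MDP for Efron's
bootstrap \cite{efr}. The first is conditional on the sample. Its bound for the
probability of exceptional samples decreases only as a power of $n$, and may be far
larger than $\alpha_n$. The second is a joint MDP for the sample and the resample. It
holds in a narrow zone: tails $\exp(-t^\gamma)$, $\gamma<1$, allow
$s_n=o(n^{\gamma/(2+\gamma)})$. Ermakov showed that this zone cannot be much enlarged,
since a resample may repeat an outlier many times, and he interpreted this as
instability of the bootstrap. See \cite{wood} for a related effect and \cite{tw} for
large deviations.

These theorems leave open the statistical question behind them. If a bootstrap
confidence set has nominal error $\alpha_n$, what is its true error? We answer it, on
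the logarithmic scale, in the whole zone \eqref{zone}. The answer needs no
approximation to the distribution of the statistic or of its bootstrap version.

The main result is an inequality valid for every distribution, every countable class of
integrable functions and every sample size. With probability at least $1-\alpha$, the
bootstrap gives mass greater than $\alpha$ to a small ball around the \emph{true}
distribution. Hence every set of bootstrap probability $1-\alpha$, however chosen,
becomes a confidence set of level $1-\alpha$ after enlargement by the radius of this
ball. For a Donsker class and levels \eqref{zone} the radius is negligible in comparison
with the Gaussian width $(s_n/n)^{1/2}$.

We deduce that the ordinary procedures, without enlargement, have error
$\alpha_n^{1+o(1)}$ throughout \eqref{zone}. This holds for confidence bands over any
Donsker class, that is, under the hypothesis of the theorem of Gin\'e and Zinn
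\cite{gzn} for fixed levels. It also holds for percentile intervals for nondegenerate
Hadamard differentiable functionals. For the mean we prove the converse: the property
characterizes the domain of attraction of the normal law, and for no nondegenerate
distribution does it extend to a zone $s_n\le cn$.

The closest earlier results are of three kinds.

Non-asymptotic resampling regions in arbitrary dimension were constructed by Arlot,
Blanchard and Roquain \cite{abr} for Gaussian or for symmetric bounded observations.
Maillard and Saumard \cite{ms} prove concentration inequalities for suprema of bootstrap
processes. We assume neither symmetry nor boundedness, and treat all regions at once.

The relation ``error $=\alpha_n(1+o(1))$'' is known for the bootstrap $t$-test with light
tails when $s_n=o(n^{1/2})$ \cite{fhy,ls}. It has recently been proved for the Gaussian
multiplier bootstrap of high-dimensional maxima, in zones up to $s_n=o(n^{1/3})$
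\cite{cc,wgz}. This conclusion is finer than ours. It is obtained for particular
statistics, in narrower zones, and with more than two moments.

An MDP without tail conditions holds for self-normalized sums \cite{shao} and, under a
bracketing condition, for self-normalized empirical processes \cite{bgr}. Our results
show that resampling gives the same protection without Studentization. Informally, a
resample omits a given outlier with probability about $e^{-1}$, whatever its size.

Section 2 contains the main inequality. Confidence bands are treated in Section 3 and
statistical functionals in Section 4. Sections 5, 6 and 7 contain the proofs.

The notation is as follows:
\smallskip

-- $X_1,\dots,X_n$ are independent, with law $P$ on a measurable space $S$;

-- $\hP$ is their empirical measure, and $P_n^*$ is the empirical measure of $n$
independent draws from $\hP$;

-- $\PP^*$ is conditional probability given the sample, while $\PP$ and $\E$ are
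unconditional;

-- $\mu f=\int f\,d\mu$, and $gP$ is the measure with density $g$ with respect to $P$;

-- $\chi(A)$ is the indicator of $A$, and $\delta_x$ is the unit mass at $x$;

-- $p_n\le\alpha_n^{1+o(1)}$ means $\limsup s_n^{-1}\log p_n\le-1$, and
$p_n=\alpha_n^{1+o(1)}$ means $s_n^{-1}\log p_n\to-1$.

\section{Finite-sample inequality for bootstrap empirical measures}

\subsection{Basic definitions}
Let $\F$ be a countable class of $P$-integrable functions and put
$\|\mu\|=\sup_{f\in\F}|\mu f|$. Adding constants to the functions does not change
distances between probability measures. We therefore assume throughout that
$Pf=0$ for all $f\in\F$. Put
$$
m_n=\E\|P_n^*-P\|,\qquad
\omega(u)=\sup\{P(a|f|):\ f\in\F,\ 0\le a\le1,\ Pa\le u\},
$$
where $a$ runs over measurable functions, and
$$
\Delta_n(s)=m_n+\omega(s/n).
$$
The term $m_n$ does not depend on the level. The modulus $\omega$ involves only
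one-dimensional marginals. It is a version of the resilience used in robust estimation
\cite{scv}. It is nondecreasing, $\omega(1)=\sup_\F P|f|$, and rescaling $a$ gives
\begin{equation}\label{om}
\omega(\lambda u)\le\lambda\omega(u)\quad(\lambda\ge1),\qquad
u\,\omega(1)\le\omega(u)\quad(u\le1).
\end{equation}
By H\"older's inequality, $\omega(u)\le u^{1-1/p}\sup_\F(P|f|^p)^{1/p}$ for $p\ge1$.

\subsection{The main inequality}
\begin{theorem}\label{main}
There is an absolute constant $C_0$ such that, for all $P$, $\F$, $n$ and
$e^{-n/C_0}\le\alpha\le1/2$,
\begin{equation}\label{ineq}
\PP\Big\{\PP^*\big(\|P_n^*-P\|\le\rho\big)\le\alpha\Big\}\le\alpha,
\qquad \rho=C_0\,\Delta_n\big(\log(1/\alpha)\big).
\end{equation}
\end{theorem}

The same $\alpha$ stands in both places in \eqref{ineq}. Since a set of bootstrap
probability greater than $\alpha$ meets every set of bootstrap probability at least
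$1-\alpha$, we obtain the following.

\begin{corollary}\label{cor}
Outside a single event of probability at most $\alpha$, the following holds. For every
functional $T$ with values in a metric space, and every set $A$ with
$\PP^*(T(P_n^*)\in A)\ge1-\alpha$,
$$
{\rm dist}(T(P),A)\le\sup\{{\rm dist}(T(Q),T(P)):\ \|Q-P\|\le\rho\}.
$$
Both $T$ and $A$ may be selected after the sample has been seen.
\end{corollary}

In particular, consider the usual radius of the bootstrap confidence band,
$$
q_n(\alpha)=\min\{q:\ \PP^*(\|P_n^*-\hP\|>q)\le\alpha\}.
$$
Then $\PP(\|\hP-P\|>q_n(\alpha)+\rho)\le\alpha$.

\medskip\noindent{\bf Example.}
Let $X_1$ be a centered vector in a separable Hilbert space, with covariance $\Sigma$.
Let $\F$ be dense in the set of linear forms of norm one, and suppose
$P|f|^p\le\sigma_p^p$ on $\F$ for some $p>2$. Then
$$
\rho\le C_0\Big\{\Big(\frac{2\,{\rm tr}\,\Sigma}{n}\Big)^{1/2}
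+\sigma_p\Big(\frac{\log(1/\alpha)}n\Big)^{1-1/p}\Big\}.
$$
There is no term of order $(\log(1/\alpha)/n)^{1/2}$. Nor is there a power of
$1/\alpha$, although the true $(1-\alpha)$-quantile of $\|\hP-P\|$ can be of order
$\sigma_p(n^{p-1}\alpha)^{-1/p}$.

\subsection{Sharpness}
Neither term of $\Delta_n$ can be omitted. Write $s=\log(1/\alpha)$.

Let $X_1$ be Bernoulli with mean $u=s/(2n)$, and let $\F=\{x-u\}$. Then
$\omega(s/n)\le2u$ and $m_n\le2u/\sqrt s$. With probability $(1-u)^n>\alpha$ all
observations vanish, and every resample is at distance $u$ from $P$. This is the
obstruction of Bahadur and Savage \cite{bs}.

In the Hilbert space example, let $X_1$ be uniform on $\pm e_1,\dots,\pm e_d$, with
$e_j$ orthonormal. Then $m_n\le(2/n)^{1/2}$ and $\omega(1)\le d^{-1/2}$. As
$d\to\infty$ the observations are orthogonal with probability tending to one, and then
every resample is at distance at least $n^{-1/2}$ from $P$.

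Finally, the right side of \eqref{ineq} cannot be replaced by $\alpha^\lambda$ with
$\lambda>1$. This follows from Lemma \ref{lower} below. The constant $C_0$ given by our
proof is large, and we have not tried to optimize it.

\section{Bootstrap confidence bands in the moderate deviation zone}

From now on the sequences $\alpha_n$ satisfy \eqref{zone}, unless the contrary is
stated. In the first theorem $S$, $P$ and $\F$ may depend on $n$.

\begin{theorem}\label{band}
Suppose that $0<\omega(1)<\infty$ and
\begin{equation}\label{cond}
\Delta_n(s_n)=o\big(\omega(1)(s_n/n)^{1/2}\big).
\end{equation}
Then $\PP(\|\hP-P\|>q_n(\alpha_n))\le\alpha_n^{1+o(1)}$.
\end{theorem}

\noindent{\bf Example.}
In the Hilbert space example suppose $(P|f|^p)^{1/p}\le\kappa(Pf^2)^{1/2}$ on $\F$, with
fixed $\kappa$ and $p>2$. Then $\omega(1)$ and $\sup_\F(P|f|^p)^{1/p}$ are both of order
$\|\Sigma\|_{\rm op}^{1/2}$. So \eqref{cond} holds whenever
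${\rm tr}\,\Sigma/\|\Sigma\|_{\rm op}=o(s_n)$.

\begin{theorem}\label{donsker}
Let $P$ and $\F$ be fixed, let $\F$ be $P$-Donsker, and let $\sup_\F Pf^2>0$. Then, for
every sequence \eqref{zone}, $\Delta_n(s_n)=o((s_n/n)^{1/2})$ and
$$
\PP\big(\|\hP-P\|>q_n(\alpha_n)\big)=\alpha_n^{1+o(1)}.
$$
\end{theorem}

\section{Coverage errors for statistical functionals}

\subsection{Differentiable functionals}
Let $\F$ be a fixed $P$-Donsker class. In $\ell^\infty(\F)$ consider
$$
\mathcal H=\{gP:\ Pg=0,\ Pg^2<\infty\},\qquad \Gamma=\{gP:\ Pg=0,\ Pg^2\le1\}.
$$
Let $Y$ be a set. Let $T=(T_y)_{y\in Y}$ be a functional with values in
$\ell^\infty(Y)$, defined at $P$ and at the finitely supported probability measures.
We use Hadamard differentiability tangentially to $\mathcal H$.
\smallskip

{\bf H.} There is a continuous linear map $T':\mathcal H\to\ell^\infty(Y)$ such that
$$
t_k^{-1}(T(Q_k)-T(P))\to T'G
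$$
whenever $0<t_k\to0$, $G\in\mathcal H$ and $\|t_k^{-1}(Q_k-P)-G\|\to0$.
\smallskip

The number $\sigma_y=\sup_{G\in\Gamma}(T'G)_y$ is the usual asymptotic standard
deviation. Efron's percentile limits are
\begin{align*}
T_y^-&=\min\{t:\ \PP^*(T_y(P_n^*)\le t)>\alpha_n\},\\
T_y^+&=\max\{t:\ \PP^*(T_y(P_n^*)\ge t)>\alpha_n\}.
\end{align*}
Let $q_n^T$ be the smallest $q$ with $\PP^*(\|T(P_n^*)-T(\hP)\|_Y>q)\le\alpha_n$.

\begin{theorem}\label{func}
Assume {\rm H} and $\inf_y\sigma_y>0$. For every sequence \eqref{zone}, each of the events
\begin{gather*}
\{T_y(P)<T_y^-\text{ for some }y\},\qquad \{T_y(P)>T_y^+\text{ for some }y\},\\
\{\|T(\hP)-T(P)\|_Y>q_n^T\}
\end{gather*}
has inner and outer probability $\alpha_n^{1+o(1)}$.
\end{theorem}

For a one-point set $Y$ this concerns the percentile interval. It applies to any
differentiable function of a mean vector with positive asymptotic variance, under finite
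second moments alone. It also applies to the quantile process considered in \cite{erm}.

\medskip\noindent{\bf Example.}
Methods which are equivalent at fixed levels cease to be equivalent here. Let $X_1$ be
symmetric with $\PP(X_1>x)\sim x^{-p}$, $p>2$, and let $T(Q)=\tanh(\int x\,dQ)$. The sample
mean is at least $1$ with probability at least $\frac12\PP(X_1\ge n)$. On this event
$T(\hP)>3/4$ and $T^+<1$. So the lower limit $2T(\hP)-T^+$ of the reflected (``basic'')
bootstrap interval exceeds $T(P)=0$. The error of this interval is thus at least of
order $n^{-p}$, however small $\alpha_n$ is. The error of the percentile interval is
$\alpha_n^{1+o(1)}$.

\subsection{The mean: necessary and sufficient conditions}
Let $X$ be a nondegenerate real random variable with law $P$ and finite mean $T(P)$. Put
$$
e_n^-=\PP(T(P)<T^-),\qquad e_n^+=\PP(T(P)>T^+).
$$

\begin{theorem}\label{mean}
The following statements are equivalent:

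{\rm(i)} $P$ belongs to the domain of attraction of the normal law;

{\rm(ii)} $e_n^-=\alpha_n^{1+o(1)}$ and $e_n^+=\alpha_n^{1+o(1)}$ for every sequence
\eqref{zone};

{\rm(iii)} $\max(e_n^-,e_n^+)\le\alpha_n^{1+o(1)}$ for every sequence \eqref{zone}.

\noindent Moreover, whether or not {\rm(i)} holds, there are arbitrarily small $r>0$ such
that for $\alpha_n=e^{-rn}$ we have $\max(e_n^-,e_n^+)\ge\alpha_n^\beta$ for some
$\beta<1$ and all large $n$.
\end{theorem}

\section{Proof of Theorem \ref{main}}

We show that every event of probability at least $e^{-s}$ contains a sample which can be
reweighted to lie near $P$, at an entropy cost slightly below $s$. For Gaussian vectors
the analogous statement comes from Borell's inequality \cite{bor} and the Cameron--Martin
formula. Our weights are truncated reciprocals of the successive conditional densities
of the sample given the event. The use of these densities and of the chain rule for
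entropy is taken from Marton's method \cite{mar}. The proof of Lemma \ref{weights} also
uses a thinning related to the coupling in \cite{hrs}, and a sequential symmetrization
of the kind used in \cite{rst}.

We may assume $m_n<\infty$. Below, $\eps_i$ are independent uniform signs and
$(M_1,\dots,M_n)$ is multinomial with parameters $(n;1/n,\dots,1/n)$. They are independent
of each other and of the observations. We use the symmetrization inequalities and the
contraction principle, which says that multiplying the terms of a Rademacher sum by
numbers from $[-1,1]$ does not increase its expected norm
\cite[Lemma 6.3 and Theorem 4.4]{lt}. Let $Z_i$ be independent with law $P$. Then
$\sum M_i\delta_{Z_i}$ is distributed as $nP_n^*$. Jensen's inequality and
symmetrization conditionally on $M$ give
\begin{equation}\label{rad}
\E\Big\|\sum\eps_i\delta_{Z_i}\Big\|\le\E\Big\|\sum\eps_iM_i\delta_{Z_i}\Big\|\le2nm_n .
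\end{equation}

\subsection{Auxiliary estimates}
Put $h(r)=r\log r-r+1$ for $r\ge0$. By Taylor's formula,
\begin{equation}\label{taylor}
h(1+y)=y^2\int_0^1\frac{1-t}{1+ty}\,dt .
\end{equation}
Hence $h(1+y)\le h(1-|y|)$ for $|y|\le1$. We also have
\begin{equation}\label{elem}
r\log^2r\le(r-1)^2\le2\max(1,r)\,h(r),
\end{equation}
where the first inequality compares the geometric and logarithmic means of $1$ and $r$.

\begin{lemma}\label{change}
Let $\mu$ be a probability measure and let $0\le w\le3$, $W=\mu w\ge1/2$. Put
$Q=w\mu/W$ and $H=n\mu h(w)$. If $Q^n(E)\ge p>0$, then
$$
\mu^n(E)\ge\frac p2\exp\big\{-H/W-(24H/p)^{1/2}\big\}.
$$
\end{lemma}

\begin{proof}
Under $Q^n$ the log-likelihood ratio $\Lambda=\sum\log(w(x_j)/W)$ has mean
$(H-nh(W))/W\le H/W$. By \eqref{elem} its variance is at most
$n\mu(w\log^2w)/W\le12H$. By Chebyshev's inequality, the part of $E$ on which
$\Lambda\le H/W+(24H/p)^{1/2}$ has $Q^n$-measure at least $p/2$. Integrate
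$e^{-\Lambda}$ over this part.
\end{proof}

Fix $0\le\theta\le1/2$. Define the following functions of $r\ge0$:
$$
v=\begin{cases}\max(r-1,-1/2),&r\le1,\\ 1-1/r,&r\ge1,\end{cases}
\qquad
c=\begin{cases}h(1-|v|),&r\le1,\\ h(r)/r,&r\ge1,\end{cases}
$$
$$
\varphi=1-v,\qquad w=\varphi\,(1+\theta v).
$$

\begin{lemma}\label{calc}
With $h=h(r)$, we have

{\rm(i)} $1-w=v(1-\theta\varphi)$, \ $0<w\le3/2$, \ $rw\le3/2$;

{\rm(ii)} $\max(1,r)v^2\le2h$, \ $|rw-1|\le4v^2+\theta|v|$, \
$|rw-1-\theta(r-1)|\le12h$;

{\rm(iii)} $rc\le h$, and $r(c-\log r)^2\le6h$ for $r>0$;

{\rm(iv)} $h(1-|1-w|)\le(1-\theta/4)\,c$.
\end{lemma}

\begin{proof}
The quantity $1-r\varphi$ equals $0$ for $r\ge1$, $v^2$ for $1/2\le r\le1$, and $1-3r/2$
for $r\le1/2$. So $0\le1-r\varphi\le4v^2$. Also $0<\varphi\le3/2$ and $|v|\le1$. This
gives (i) and the second inequality in (ii). The first one follows from \eqref{elem}.
In the same three ranges, $|r\varphi v-(r-1)|$ is at most $rv^2$, $|v|^3$ and $1=4v^2$
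respectively, hence at most $8h$. This gives the third inequality in (ii).

For $r\ge1$ we have $c-\log r=-v$, and (iii) follows from (ii). For $r\le1$ we have
$c\le h\le1$, so $r(c-\log r)^2\le2c^2+2r\log^2r\le6h$.

For $r\ge1$,
$$
h(1-v)=\sum_{k\ge2}\frac{v^k}{k(k-1)},\qquad c=\sum_{k\ge2}\frac{v^k}k .
$$
Thus $h(1-|v|)\le c$ for all $r$. If $r\le2$, then $\varphi\ge1/2$, and (iv) follows from
(i), the convexity of $h$ and $h(1)=0$. If $r>2$, then $v>1/2$, so the terms with $k\ge3$
make up at least a quarter of $c$. Each of them is at least halved in $h(1-v)$. Therefore
$h(1-|1-w|)\le h(1-v)\le7c/8\le(1-\theta/4)c$.
\end{proof}

\subsection{Choice of the weights}
For $x\in S^n$ and $w_1,\dots,w_n\in[0,2]$ put
$$
\Phi(x,w)=\E\Big\|\sum\eps_iM_i\xi_i\delta_{x_i}\Big\|,
$$
where $\xi_i$ are independent Bernoulli variables with means $w_i/2$, independent of
$\eps$ and $M$.

\begin{lemma}\label{weights}
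There is an absolute constant $A$ with the following property. Let $s\ge1$,
$0\le\theta\le1/2$ and $P^n(B)\ge e^{-s}$. Then there are $x\in B$ and
$w_1,\dots,w_n\in(0,3/2]$ such that
\begin{align}
\sum h(1-|1-w_i|)&\le(1-\theta/4)(s+7\sqrt s),\label{wa}\\
\Big|\sum w_i-n\Big|&\le As,\label{wb}\\
\Phi(x,w)&\le Anm_n,\label{wc}\\
\Big\|\sum w_i\delta_{x_i}\Big\|&\le
An\big\{\Delta_n(s)+\theta\min(\sqrt s\,m_n,\,\omega(1))\big\}.\label{wd}
\end{align}
\end{lemma}

\begin{proof}
In this proof only, $X=(X_1,\dots,X_n)$ has law $P^n(\,\cdot\mid B)$. Let
$L_i(x_1,\dots,x_i)$ be the integral of $\chi(B)$ over the last $n-i$ coordinates with
respect to $P^{n-i}$. Given $X_1,\dots,X_{i-1}$, the variable $X_i$ has $P$-density
$$
r_i(z)=L_i(X_1,\dots,X_{i-1},z)/L_{i-1}(X_1,\dots,X_{i-1}).
$$
Put $R_i=r_i(X_i)$. Almost surely $\sum\log R_i=-\log P^n(B)\le s$. Since $Pr_i=1$,
the conditional mean of $\log R_i$ is $P(r_i\log r_i)=Ph(r_i)$. Therefore
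\begin{equation}\label{chain}
\E\sum Ph(r_i)\le s .
\end{equation}

Put $w_i=w(R_i)$. We show that \eqref{wa} fails with probability less than $1/4$, and
that \eqref{wb}--\eqref{wd} hold in expectation with some absolute constant. If $A$ is
four times this constant, Markov's inequality shows that all four inequalities hold
together with positive probability. This will prove the lemma.

\smallskip
{\it Step 1: \eqref{wa} and \eqref{wb}.}
By Lemma \ref{calc}(iii), the conditional mean of $c(R_i)-\log R_i$ is at most
$Ph(r_i)-P(r_i\log r_i)=0$, and its conditional second moment is at most $6Ph(r_i)$. So
$\sum c(R_i)\le s+N$, where $N$ is a sum of martingale differences with $\E N^2\le6s$.
The probability that $N>7\sqrt s$ is at most $6/49$. Outside this event, Lemma
\ref{calc}(iv) gives \eqref{wa}.

The conditional mean of $w_i-1$ equals $P\{r_iw(r_i)-1-\theta(r_i-1)\}$. By Lemma
\ref{calc}(ii) its absolute value is at most $12Ph(r_i)$. The conditional second moment
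is at most $P\{r_iv^2(r_i)\}\le2Ph(r_i)$. Hence
$\E|\sum w_i-n|\le12s+\sqrt{2s}\le14s$.

\smallskip
{\it Step 2: a coupling, and \eqref{wc}.}
Put $a_i=r_iw(r_i)/2$. By Lemma \ref{calc}(i), $0\le a_i\le\min(r_i,3/4)$. Let $(Z_i,U_i)$
be independent pairs, each with the product of $P$ and the uniform law on $[0,1]$. We
generate $X$ sequentially. Given the past, put $\xi_i=\chi(U_i\le a_i(Z_i))$. If
$\xi_i=1$, put $X_i=Z_i$. Otherwise draw $X_i$ from the law proportional to
$(r_i-a_i)P$.

Given the past, $X_i$ then has law $r_iP$. Given the past and $X_i$, the variable $\xi_i$
has mean $w_i/2$. These transition kernels depend on the past only through
$X_1,\dots,X_{i-1}$. So $X$ has the required law and, conditionally on $X$, the $\xi_i$ are
independent Bernoulli variables with means $w_i/2$. Since
$\xi_i\delta_{X_i}=\xi_i\delta_{Z_i}$, the contraction principle and \eqref{rad} give
$$
\E\Phi(X,w)=\E\Big\|\sum\eps_iM_i\xi_i\delta_{Z_i}\Big\|\le2nm_n .
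$$

{\it Step 3: the martingale part of \eqref{wd}.}
We claim that
\begin{equation}\label{mart}
\E\|D\|\le8nm_n,\qquad\text{where}\quad D=\sum(w_i\delta_{X_i}-2a_iP).
\end{equation}
Take a copy $(Z_i',U_i')$ of the sequence $(Z_i,U_i)$ and signs $\eps_i$, independent of
each other and of the construction in Step 2. Let $(Z_i'',U_i'')$ be $(Z_i,U_i)$ if
$\eps_i=1$, and $(Z_i',U_i')$ if $\eps_i=-1$. Put $\xi_i''=\chi(U_i''\le a_i(Z_i''))$.
Averaging $\eps_i\xi_i''\delta_{Z_i''}$ over the signs and the primed variables gives
$(\xi_i\delta_{X_i}-a_iP)/2$. Consequently
$$
D=4\,\E\Big[\sum\eps_i\xi_i''\delta_{Z_i''}\,\Big|\,X\Big].
$$
The variables $\eps_i$, $Z_i''$, $U_i''$ are mutually independent and are independent of all
variables with smaller indices, and the latter determine $a_i$. Hence
$\tilde\eps_i=\eps_i(2\xi_i''-1)$ is a uniform sign given $Z_i''$ and all variables with
smaller indices. Thus each of the sequences $(\eps_i,Z_i'')$ and $(\tilde\eps_i,Z_i'')$
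consists of independent pairs, with independent components and $Z_i''\sim P$. Since
$\eps_i\xi_i''=(\eps_i+\tilde\eps_i)/2$, the claim follows from Jensen's inequality and
\eqref{rad}.

\smallskip
{\it Step 4: the remaining part of \eqref{wd}.}
Put $V=\sum Pv^2(r_i)$ and $\bar v=n^{-1}\sum|v(r_i)|$. Then $0\le\bar v\le1$ and
$nP\bar v^2\le V$. By \eqref{chain}, $\E V\le2s$. Since $Pf=0$, Lemma \ref{calc}(ii) gives
\begin{equation}\label{bias}
\Big|\sum2P(a_if)\Big|=\Big|\sum P\{(r_iw(r_i)-1)f\}\Big|
\le4n\,\omega(V/n)+\theta\,nP(\bar v|f|)
\end{equation}
for every $f\in\F$. By \eqref{om}, $\omega(V/n)\le(1+V/s)\omega(s/n)$. So
$\E\,\omega(V/n)\le3\omega(s/n)$.

Clearly $y=nP(\bar v|f|)\le n\omega(1)$. For a second bound, assume $P|f|>0$ and put
$\nu=\E(\sum f^2(Z_i))^{1/2}$. Khintchine's inequality and \eqref{rad} give
$\nu\le2\sqrt2\,nm_n\le3nm_n$. By Jensen's inequality, conditionally on $Z_i$,
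$$
\nu\ge\sum_i\E\frac{f^2(Z_i)}{|f(Z_i)|+(\sum_{j\ne i}f^2(Z_j))^{1/2}}
\ge nP\frac{f^2}{|f|+\nu},
$$
with the convention $0/0=0$. By the Cauchy--Schwarz inequality,
$$
y^2\le nP\frac{f^2}{|f|+\nu}\cdot nP\{\bar v^2(|f|+\nu)\}\le\nu(y+\nu V).
$$
Therefore $y\le\nu(1+\sqrt V)\le3nm_n(1+\sqrt V)$. This bound does not depend on $f$, and
its mean is at most $9\sqrt s\,nm_n$. Combining this with \eqref{mart} and \eqref{bias},
we get
$$
\E\Big\|\sum w_i\delta_{X_i}\Big\|\le
8nm_n+12n\,\omega(s/n)+9\theta n\min(\sqrt s\,m_n,\omega(1)).
$$
The lemma is proved.
\end{proof}

\subsection{End of the proof}
Put $s=\log(1/\alpha)$, $L=\max(16A,144)$ and $s_0=(4L)^2$. Take
$$
C_0=\max\{2e^{s_0},\ 4L,\ 2A(1+L)+16A\}.
$$
Let $B$ be the event in \eqref{ineq}. If $s\le s_0$, Markov's inequality gives
$$
P^n(B)\le2\,\PP(\|P_n^*-P\|>C_0m_n)\le2/C_0\le\alpha .
$$

Let $s_0<s\le n/C_0$, and suppose that $P^n(B)>\alpha$. Apply Lemma \ref{weights} with
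$$
\theta=L(s^{-1/2}+s/n)\le1/2 .
$$
We obtain $x\in B$ and weights with $W=n^{-1}\sum w_i\ge1-As/n\ge1/2$. Let $Q$ be the law
on $\{1,\dots,n\}$ with masses $w_i/(nW)$, and let $Q_x$ be its image under
$i\mapsto x_i$. By \eqref{om}, $\theta\min(\sqrt s\,m_n,\omega(1))\le L\Delta_n(s)$. So
\eqref{wd} gives
\begin{equation}\label{centre}
\|Q_x-P\|\le2A(1+L)\Delta_n(s).
\end{equation}

Let $I_1,\dots,I_n$ be independent with law $Q$, and let $\kappa_j$ be independent
Bernoulli variables with mean $1/4$. By symmetrization and Jensen's inequality,
\begin{equation}\label{sym}
\E\Big\|\sum_j(\delta_{x_{I_j}}-Q_x)\Big\|\le
8\,\E\Big\|\sum_j\eps_j\kappa_j\delta_{x_{I_j}}\Big\|.
\end{equation}
We show that the last expectation is at most $\Phi(x,w)$. Let $(J_j,\eta_j)$ be
independent pairs, with $J_j$ uniform on $\{1,\dots,n\}$ and $\eta_j$ conditionally
Bernoulli with mean $w_{J_j}/2$. We have
$$
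\PP(I_j=i,\ \kappa_j=1)\le w_i/(2n)=\PP(J_j=i,\ \eta_j=1).
$$
So the terms $\kappa_j\delta_{x_{I_j}}$ can be obtained from the terms
$\eta_j\delta_{x_{J_j}}$ by deleting some of them. By contraction, the last expectation in
\eqref{sym} is at most $\E\|\sum_j\eps_j\eta_j\delta_{x_{J_j}}\|$.

Put $M_i=\#\{j:J_j=i\}$ and $K_i=\sum_{j:J_j=i}\eta_j$. Given $(J,\eta)$, the coefficients
$\sum_{j:J_j=i}\eps_j\eta_j$ are independent, symmetric and bounded by $K_i$ in absolute
value. A second use of contraction gives the bound $\E\|\sum_i\eps_iK_i\delta_{x_i}\|$.
For each $i$ with $M_i>0$, choose uniformly one index $j$ with $J_j=i$ and put
$\xi_i=\eta_j$. Given $J$, these $\xi_i$ are independent Bernoulli variables with means
$w_i/2$, and $\E(M_i\xi_i\mid J,\eta)=K_i$. Jensen's inequality now gives the bound
$\Phi(x,w)$.

By \eqref{wc}, \eqref{centre}, \eqref{sym} and Markov's inequality, the event
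$$
E=\Big\{\Big\|n^{-1}\sum_j\delta_{x_{I_j}}-P\Big\|\le\rho\Big\}
$$
satisfies $Q^n(E)\ge1/2$. We apply Lemma \ref{change} with $\mu$ uniform on
$\{1,\dots,n\}$, so that $\mu^n$ is the bootstrap law for the sample $x$. Here
$H=\sum h(w_i)\le\sum h(1-|1-w_i|)$. By \eqref{wa} and the choice of $L$,
\begin{align*}
\max(H,H/W)&\le s\,(1+2As/n)(1+7s^{-1/2})(1-\theta/4)\\
&\le se^{-\theta/8}\le s(1-\theta/16)\le s-9\sqrt s .
\end{align*}
Hence, for the sample $x$,
$$
\log\PP^*(\|P_n^*-P\|\le\rho)\ge-s+9\sqrt s-\sqrt{48s}-\log4>-s .
$$
This contradicts $x\in B$. Theorem \ref{main} is proved. \hfill$\square$

\section{Proofs of Theorems \ref{band}, \ref{donsker} and \ref{func}}

We write $s=s_n$, $\alpha=\alpha_n$, $q=q_n(\alpha_n)$ and $\Delta=\Delta_n(s_n)$.

Let $Q\le2P$ be a probability measure, and let $\E_Q$ refer to a sample from $Q$.
Retaining each observation with probability $1/2$ produces a thinned sample from $P$. So
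Jensen's inequality, contraction and \eqref{rad} give the first of the bounds
\begin{equation}\label{dom}
\E_Q\Big\|\sum\eps_iM_i\delta_{X_i}\Big\|\le4nm_n,\qquad
\E_Q\|\hP-Q\|\le\E_Q\|P_n^*-Q\|\le8m_n .
\end{equation}
The others follow by Jensen's inequality and symmetrization.

The next lemma says that the bootstrap also reaches measures near $P$.

\begin{lemma}\label{shift}
Let $\alpha=e^{-s}$ be as in Theorem \ref{main}. Let $0<\eta\le1/2$, $Pg=0$, $|g|\le\eta$
and $nPg^2\le\eta^2s$. Then
$$
\PP\Big\{\PP^*\big(\|P_n^*-(1+g)P\|\le8C_0\Delta\big)\le\alpha\Big\}\le\alpha^{1-5\eta}.
$$
\end{lemma}

\begin{proof}
Put $Q=(1+g)P$. If $0\le a\le1$ and $Qa\le u\le1$, then
$$
Q(a|f-Qf|)\le P(a(1+g)|f|)+u\,\omega(1)\le3\omega(u).
$$
Together with \eqref{dom}, this shows that the quantity $\Delta_n(s)$ computed for $Q$ is
at most $8\Delta$. By Theorem \ref{main}, the event $E$ in the lemma has $Q^n(E)\le\alpha$.

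On $[-\eta,\eta]$ the second derivative of $(1+y)^{1-1/\eta}$ is at most $8\eta^{-2}$. Hence
$P(1+g)^{1-1/\eta}\le1+4s/n$. By H\"older's inequality,
$$
P^n(E)\le Q^n(E)^{1-\eta}\big(P(1+g)^{1-1/\eta}\big)^{n\eta}\le\alpha^{1-5\eta}. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{band}]
Fix $0<\eta<1/5$. We use the fact that $\PP^*(\|P_n^*-\hP\|\ge t)>\alpha$ implies $q\ge t$.

Choose $f_0\in\F$ with $P|f_0|\ge\omega(1)/2$, and put
$$
g=\tfrac12\eta(s/n)^{1/2}({\rm sgn}f_0-P\,{\rm sgn}f_0),\qquad
d=\tfrac18\eta\,\omega(1)(s/n)^{1/2}.
$$
Then $\|gP\|\ge2d$. So one of the measures $(1\pm g)P$ is at distance at least $2d$ from
$\hP$. By \eqref{cond}, $\Delta=o(d)$. Lemma \ref{shift}, applied to $\pm g$, gives
$\PP(q<d)\le2\alpha^{1-5\eta}$ for large $n$. Since $\eta$ is arbitrary, it remains to
prove that, for large $n$,
$$
P^n(B)<\alpha^{1-\eta},\qquad\text{where}\quad B=\{\max(q,d)<\|\hP-P\|<\infty\}.
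$$

Suppose this fails along a subsequence. Apply Lemma \ref{weights} with $\theta=0$ and
with $(1-\eta)s$ in place of $s$. We work with the resulting sample $x\in B$, and put
$t=\|\hP-P\|>d$. Choose $0<\gamma\le1/2$ with $(1+\gamma)^4(1-\eta)<1$, and reflect the
weights:
$$
\tilde w_i=1+(1+\gamma)(1-w_i)\in[1/4,5/2].
$$
By \eqref{wb}, their mean $\tilde W$ tends to $1$. For $-1/2\le y\le1$, formula
\eqref{taylor} gives $h(1+(1+\gamma)y)\le(1+\gamma)^2(1+2\gamma)h(1+y)$. So by \eqref{wa},
\begin{equation}\label{refl}
\sum h(\tilde w_i)\le(1+\gamma)^4(1-\eta)s\,(1+o(1)).
\end{equation}

Let $\tilde Q=(n\tilde W)^{-1}\sum\tilde w_i\delta_{x_i}$. Choose $f\in\F\cup(-\F)$ with
$\hP f\ge(1-\gamma/4)t$. By \eqref{wd}, $n^{-1}\sum w_if(x_i)=O(\Delta)=o(t)$. Therefore,
for large $n$,
$$
\tilde Qf-\hP f=(1+\gamma)\hP f+o(t)\ge t .
$$
Let $N$ be the sum of $f-\tilde Qf$ over $n$ independent draws from $\tilde Q$. Each index
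is drawn with probability at least $1/(5n)$, so $\max_i(f(x_i)-\tilde Qf)^2\le5\E N^2$.
Hence $\E N^4\le8(\E N^2)^2$. If $\E N^2>0$, H\"older's inequality gives
$$
(\E N^2/8)^{1/2}\le\E|N|=2\E N_+\le2\big(\E N^2\,\PP(N>0)\big)^{1/2}.
$$
In all cases $\PP(N\ge0)\ge1/32$. By Lemma \ref{change} and \eqref{refl},
$\PP^*(P_n^*f-\hP f\ge t)>\alpha$ for large $n$. Thus $q\ge t$, which contradicts $x\in B$.
\end{proof}

For the rest of the section $\F$ is a fixed Donsker class. Put $F=\sup_\F|f|$ and
$\sigma^2=\sup_\F Pf^2$. We use three standard facts \cite[Sections 2.1 and 2.3]{vw}:
$\F$ is totally bounded in $L^2(P)$; $t^2P(F>t)\to0$ as $t\to\infty$; and
$C_1=\sup_k k^{1/2}\E\|\widehat P_k-P\|<\infty$.

Since $\PP(M_1\ge k)\le1/k!$,
$$
nm_n\le\sum_{k\ge1}\E\Big\|\sum_{i:M_i\ge k}\delta_{X_i}\Big\|
\le C_1\sum_{k\ge1}(n/k!)^{1/2}.
$$
So $m_n=O(n^{-1/2})$. By total boundedness, the functions $f^2$ are uniformly integrable.
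For every $t>0$ we have $\omega(u)\le tu+\sqrt u\,\sup_\F\{Pf^2\chi(|f|>t)\}^{1/2}$. Hence
$\omega(u)=o(\sqrt u)$ as $u\to0$, and
\begin{equation}\label{small}
\Delta=o(b),\qquad\text{where}\quad b=(2s/n)^{1/2}.
\end{equation}
Total boundedness also shows that $g\mapsto gP$ is continuous from the unit ball of
$L^2(P)$, with the weak topology, to $\ell^\infty(\F)$. So $\Gamma$ is compact. We have
$\max_{\Gamma}\|G\|=\sigma$, and the elements with bounded $g$ are dense in $\Gamma$.

The lower bounds come from samples without outliers.

\begin{lemma}\label{lower}
Let $g$ be bounded, $Pg=0$, and let $\epsilon>0$. On an event of probability at least
$\exp\{-s(Pg^2+o(1))\}$ we have both
$$
\|b^{-1}(\hP-P)-gP\|\le\epsilon,\qquad
\PP^*\big\{{\rm dist}\big(b^{-1}(P_n^*-\hP),\Gamma\big)>\epsilon\big\}\le\alpha .
$$
\end{lemma}

\begin{proof}
Since $t^2P(F>t)\to0$, we can choose $t=t_n$ with $tb\to0$ so slowly that
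$P(F>t)=o(b^2)$ and $PF\chi(F>t)=o(b)$. Put $w=(1+bg)\chi(F\le t)$ and $Q=wP/Pw$. Then
$$
Pw=1+o(b^2),\qquad nPh(w)=s(Pg^2+o(1)),\qquad\|Q-P-b\,gP\|=o(b),
$$
and $Q\le(1+o(1))P$. By Lemma \ref{change}, it suffices to show that both assertions hold
with $Q^n$-probability tending to one. For the first one this follows from \eqref{dom}
and \eqref{small}.

Let $\F_1$ consist of the finite sums $\sum\lambda_jf_j$ with $f_j\in\F$, rational
$\lambda_j$ and $\sum|\lambda_j|\le1$. Put
$$
\G=\big\{f/\big((Pf^2)^{1/2}+\epsilon\big):\ f\in\F_1\big\}.
$$
Then $\|\cdot\|_\G\le\|\cdot\|/\epsilon$. The functions of $\G$ are $Q$-almost surely
bounded by $t/\epsilon$, and $\sup_\G Pf^2\le\tau^2$, where
$\tau=\sigma/(\sigma+\epsilon)<1$. Symmetrization, the contraction inequality for
Lipschitz maps \cite[Theorem 4.12]{lt} and \eqref{dom} give
$$
\E_Q\sup_\G|\hP f^2-Qf^2|\le32\,tm_n/\epsilon^2\to0 .
$$
So $\hat\tau^2=\sup_\G\hP f^2\le\tau^2+o(1)$ in $Q^n$-probability.

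Put $Z=\|P_n^*-\hP\|_\G$, let $\bar Z$ be its conditional mean, and let
$\beta=2t/\epsilon$. Bousquet's form of Talagrand's inequality \cite{bou}, applied
conditionally on the sample, states that
$$
\PP^*\Big\{Z>\bar Z+\Big(\frac{2s}n(\hat\tau^2+2\beta\bar Z)\Big)^{1/2}
+\frac{\beta s}{3n}\Big\}\le e^{-s}.
$$
We have $\beta b\to0$, and $\bar Z=o(b)$ in probability by \eqref{dom}. So the threshold is
at most $b(\tau+o(1))$. Thus $\PP^*(Z>b)\le\alpha$ with $Q^n$-probability tending to one.

Let $Z\le b$ and put $z=b^{-1}(P_n^*-\hP)$. Then $|zf|\le(Pf^2)^{1/2}+\epsilon$ on $\F_1$,
and $(Pf^2)^{1/2}=\max_{G\in\Gamma}Gf$. By the separation theorem in finite dimensions,
for each finite subset of $\F$ some $G\in\Gamma$ satisfies $|zf-Gf|\le\epsilon$ on this
subset. Since $\Gamma$ is compact, ${\rm dist}(z,\Gamma)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{donsker}]
The upper bound follows from \eqref{small} and Theorem \ref{band}. Given $\lambda>1$,
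choose a bounded $g$ and $\epsilon>0$ with $Pg=0$, $Pg^2\le\lambda$ and
$\|gP\|>\sigma+3\epsilon$. On the event of Lemma \ref{lower},
$q\le b(\sigma+\epsilon)$ and $\|\hP-P\|>b(\sigma+2\epsilon)$. Letting
$\lambda\downarrow1$ gives the lower bound.
\end{proof}

On the same event $\PP^*(\|P_n^*-P\|\le\epsilon b)\le\alpha$. In view of \eqref{small},
this proves the claim about the exponent made in Section 2.3.

\begin{proof}[Proof of Theorem \ref{func}]
Put $\sigma_0=\inf_y\sigma_y$ and $\sigma_1=\sup_y\sigma_y$.

{\it Upper bounds.} The set $T'\Gamma$ is compact. So there are bounded functions
$g_1,\dots,g_k$ with $Pg_j=0$ and $Pg_j^2\le1$ such that
$\max_j(T'(g_jP))_y\ge\sigma_0/2$ for every $y$. Fix $0<\eta<1/5$, put
$t=\eta(s/n)^{1/2}$, and apply Lemma \ref{shift} to the functions $\pm tg_j$. For large
$n$, outside an event of probability at most $2k\alpha^{1-5\eta}$, each of the balls with
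centers $(1\pm tg_j)P$ and radius $8C_0\Delta=o(t)$ has bootstrap probability greater
than $\alpha$. By H, uniformly on such a ball,
$$
T(P_n^*)=T(P)\pm t\,T'(g_jP)+o(t).
$$
So, simultaneously for all $y$,
$$
T_y^-\le T_y(P)-t\sigma_0/4,\qquad T_y^+\ge T_y(P)+t\sigma_0/4 .
$$
This excludes the first two events. Since
$q_n^T\ge\max\{T_y(\hP)-T_y^-,\,T_y^+-T_y(\hP)\}$ for all $y$, it excludes the third as
well. Now let $\eta\downarrow0$.

{\it Lower bounds.} Given $\lambda>1$, choose $y$, $\gamma>0$ and a bounded $g$ with $Pg=0$,
$Pg^2\le\lambda$ and $(T'(gP))_y>\sigma_1+3\gamma$. By H and the compactness of
$gP+\Gamma$, there is $\epsilon>0$ such that
$$
\|t^{-1}(T(Q)-T(P))-T'G\|_Y\le\gamma
$$
whenever $0<t\le\epsilon$, $G\in gP+\Gamma$ and $\|t^{-1}(Q-P)-G\|\le2\epsilon$. Indeed, a
sequence of counterexamples would have a subsequence violating H.

For large $n$, on the event of Lemma \ref{lower}, we therefore have
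$\|T(\hP)-T(P)\|_Y>b(\sigma_1+2\gamma)$. On the same event, with bootstrap probability at
least $1-\alpha$,
$$
T_y(P_n^*)>T_y(P),\qquad\|T(P_n^*)-T(\hP)\|_Y\le b(\sigma_1+2\gamma).
$$
So the first and the third events occur. For the second, replace $g$ by $-g$. Finally let
$\lambda\downarrow1$.
\end{proof}

\section{Proof of Theorem \ref{mean}}

Assume $\E X=0$, take $\F=\{x\}$, and let $\bar X^*$ be the mean of the resample. Then
$e_n^-=\PP\{\PP^*(\bar X^*\le0)\le\alpha_n\}$. For $\lambda>0$, Markov's inequality gives
\begin{equation}\label{chern}
\PP^*(\bar X^*\le0)\le(\hP e^{-\lambda x})^n .
\end{equation}
Replacing $X$ by $-X$ interchanges $e_n^-$ and $e_n^+$.

Put $V(z)=\E X^2\chi(|X|\le z)$. Statement (i) is equivalent to
$z^2\PP(|X|>z)=o(V(z))$ as $z\to\infty$. In that case $V$ is slowly varying and
$z\,\E|X|\chi(|X|>z)=o(V(z))$; see \cite[Section XVII.5]{fel}.

\smallskip
{\it Proof that {\rm(i)} implies {\rm(ii)}.}
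Put $u=s/n$, and choose $z=z_n\to\infty$ with $\E\min(X^2/z^2,1)=u$. Then $V(z)\le uz^2$
and $V(z)\sim uz^2$. For each fixed $\delta>0$,
\begin{align*}
m_n&\le(2V(z)/n)^{1/2}+2\E|X|\chi(|X|>z)=o(zu),\\
\omega(u)&\le\delta zu+\E|X|\chi(|X|>\delta z)=(\delta+o(1))zu .
\end{align*}
Hence $\Delta=o(zu)$. Put $f_z(x)=x\chi(|x|\le z)$ and apply Lemma \ref{shift} with
$g=-\eta(f_z-Pf_z)/(2z)$. The mean of $(1+g)P$ is $-\eta V(z)/(2z)\sim-\eta zu/2$. So
$e_n^-\le\alpha^{1-5\eta}$ for large $n$, and $\eta$ is arbitrary.

For the lower bound, choose $t=t_n$ with $t/z\to0$ so slowly that
$$
V(t)\sim V(z),\qquad\PP(|X|>t)=o(u),\qquad\E|X|\chi(|X|>t)=o(zu).
$$
Fix $a>\sqrt2$. Put $\lambda=a/z$, $w=(1+\lambda x)\chi(|x|\le t)$ and $Q=wP/Pw$. Since
$\lambda t\to0$, Taylor expansion gives
$$
Pw=1+o(u),\qquad nPh(w)=s(a^2/2+o(1)),\qquad Qe^{-\lambda x}=1-a^2u/2+o(u).
$$
Under $Q^n$, the variance of $\hP e^{-\lambda x}$ is $O(u/n)=o(u^2)$. So
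$\hP e^{-\lambda x}\le1-u$ with $Q^n$-probability tending to one. By \eqref{chern} and
Lemma \ref{change}, $e_n^-\ge\exp\{-s(a^2/2+o(1))\}$. Let $a\downarrow\sqrt2$. This proves
(ii), which obviously implies (iii).

\smallskip
The remaining assertions rest on the following lemma.

\begin{lemma}\label{bad}
Let $\lambda\ne0$, $1/2\le\beta<1$ and $U=1-e^{-\lambda X}$. Suppose that
$Z=\E e^{\beta U}>1$. Then there is $r$ with $0<r\le\E|U|e^{\beta U}$ such that, for
$\alpha_n=e^{-rn}$ and all large $n$, $\max(e_n^-,e_n^+)\ge\alpha_n^\beta$.
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Put $Q=e^{\beta U}P/Z$ and $\kappa=QU$. This mean is finite,
because $Ue^{\beta U}$ is bounded. The relative entropy of $Q$ with respect to $P$ is
$\beta\kappa-\log Z\ge0$, so $\kappa>0$. Choose $0<\gamma<\kappa$ with
$2\beta\gamma<\log Z$, and put $r=\kappa-\gamma$.

The event $E=\{|\hP U-\kappa|\le\gamma\}$ has $Q^n(E)\to1$. Therefore, for large $n$,
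$$
P^n(E)\ge Q^n(E)\,Z^ne^{-n\beta(\kappa+\gamma)}\ge e^{-n\beta r}.
$$
On $E$ the right side of \eqref{chern} is at most $(1-r)^n\le\alpha_n$.
\end{proof}

By bounded convergence, the number $r$ in Lemma \ref{bad} tends to $0$ as
$\lambda\to0$, uniformly in $\beta$. Put
$$
\psi_\beta(y)=\exp\{\beta(1-e^{-y})\}+\exp\{\beta(1-e^{y})\}-2 .
$$
If $\E\psi_\beta(\lambda X)>0$, the lemma applies to $\lambda$ or to $-\lambda$.

The function $\psi_1$ is even and $\psi_1(0)=0$. For $y>0$,
$$
\psi_1'(y)=\exp(1-y-e^{-y})-\exp(1+y-e^y)>0,
$$
since $\sinh y>y$. So $\E\psi_1(\lambda X)>0$ for every $\lambda\ne0$. By bounded
convergence, $\E\psi_\beta(\lambda X)>0$ for some $\beta\in[1/2,1)$ depending on
$\lambda$. Taking $\lambda$ small proves the last assertion of the theorem.

\smallskip
{\it Proof that {\rm(iii)} implies {\rm(i)}.}
Suppose (i) fails. Then there are $c>0$ and $\lambda_j\downarrow0$ such that
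$$
\PP(|\lambda_jX|>1)\ge c\,\E\min(\lambda_j^2X^2,1)>0 .
$$
For $1/2\le\beta\le1$, the derivative $\partial\psi_\beta(y)/\partial\beta$ is bounded and
smooth, is even in $y$, and vanishes at $y=0$. So its absolute value is at most
$C\min(y^2,1)$, with an absolute constant $C$. Hence
$$
\E\psi_\beta(\lambda_jX)\ge\{c\,\psi_1(1)-C(1-\beta)\}\,\E\min(\lambda_j^2X^2,1).
$$
This is positive for some $\beta\in[1/2,1)$ which does not depend on $j$. Lemma \ref{bad}
gives numbers $r_j\to0$. Choose increasing integers $n_j$ such that $n_jr_j\ge j$ and the
conclusion of the lemma for $r_j$ holds for all $n\ge n_j$. Put $\alpha_n=e^{-r_jn}$ for
$n_j\le n<n_{j+1}$. This sequence satisfies \eqref{zone}, and
$\max(e_n^-,e_n^+)\ge\alpha_n^\beta$ for all $n\ge n_1$. Thus (iii) fails. Theorem
\ref{mean} is proved. \hfill$\square$

\bigskip
\noindent{\bf Summary.}
With probability at least $1-\alpha$, Efron's bootstrap gives mass greater than $\alpha$
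to a small ball around the true distribution. The inequality is non-asymptotic and
dimension-free, and it requires only integrability. It implies that bootstrap bands over
Donsker classes, and percentile intervals for nondegenerate Hadamard differentiable
functionals, have error $\alpha_n^{1+o(1)}$ whenever $\alpha_n\to0$ and
$\log(1/\alpha_n)=o(n)$. For the mean, this property holds if and only if the
distribution is in the domain of attraction of the normal law.

\end{document}
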